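\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\GI}{\mathcal{G}_n^I}

\title{Degeneracy, Consistency and Overfitting of\\ Degree Distribution Models for Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the $d$K exponential random graph model, fitted by maximum likelihood to one network, recovers the law that generated the network. The error is the expected number of edge changes needed to turn a sample from the fit into a sample from the true law. For every network whose average degree is much larger than $\log n$, the fitted $1$K model collapses to a mixture of Erd\H{o}s--R\'enyi models. For sparse graphon models in which link probabilities are determined by expected degrees, we give a variational criterion for consistency of the $2$K model, and show that degeneracy disappears at order three. We also locate the density at which each higher order overfits. In particular, for a positive semidefinite kernel whose expected degrees have a bounded density and are of order $n^a$, the fit is consistent if and only if $3\le d<1+1/a$.
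\end{abstract}

\section{Introduction and background}

\paragraph{Introduction.}
The $d$K-series \cite{mah06,ors15} summarizes a network by counting its connected subgraphs on $d$ nodes according to the degrees of those nodes. Sadeghi and Rinaldo \cite{sad14} turned these summaries into exponential random graph models (ERGMs). They argued heuristically that the $1$K model should be little affected by degeneracy, and recommended the $1$K and $2$K models when only one network is observed. They also noted that an unobserved configuration makes a parameter non-estimable; the number of such parameters was studied further in \cite{cza17}. Neither paper decides whether the fitted model is close to the law of the data. This is the question we address.

Degeneracy is a central difficulty for ERGMs \cite{han03,rin09}, and dense models with finitely many subgraph counts often behave like mixtures of Erd\H{o}s--R\'enyi models \cite{cha13}. Horv\'at, Czabarka and Toroczkai \cite{hor15} relate it to non-concavity of the entropy, as in the theory of equivalence of ensembles \cite{ell00}. The closest work on degree statistics is that of Mukherjee \cite{muk20}, who gives conditions for non-degeneracy, and estimators, for ERGMs of bounded average degree built from functions of single degrees. Entropy maximization with a prescribed limiting degree distribution is treated, through graphon ensembles, in \cite{hoo18}. Consistency of maximum likelihood from one network is known for models with independent edges \cite{cha11} or local dependence \cite{sch20}. The $d$K models have neither property, their dimension grows with $n$, and we do not assume that they contain the true law.

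\paragraph{Contributions.}
Let $\lambda$ be the order of the degrees in the sampling model defined below.
\begin{enumerate}
\item The fitted $1$K model is close to a mixture of Erd\H{o}s--R\'enyi models, whose mixing distribution is the observed degree distribution (Theorem \ref{thm:1}). The bound holds for every network.
\item The consistency of the $2$K model is governed by the sign of an explicit functional (Theorem \ref{thm:2}). It fails for every non-constant positive semidefinite kernel.
\item For $d\ge3$ the fit is consistent if $\lambda^{d-1}\log n=o(n)$ (Theorem \ref{thm:3}). Thus $2$-stars, a classical cause of degeneracy, remove it once they are classified by degrees.
\item This range is sharp up to the logarithm. If the expected degrees have a bounded density and $\lambda^{d-1}=\Omega(n)$, then every law that matches the observed statistics in mean is inconsistent (Theorem \ref{thm:4}).
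\end{enumerate}
For $\lambda=n^a$, Corollary \ref{cor:main} combines these results into an exact rule for the choice of $d$.

\paragraph{Basic definitions and concepts.}
Let $\mathcal G_n$ be the set of simple graphs on $[n]=\{1,\dots,n\}$. For $g\in\mathcal G_n$, we write $k_v(g)$ for the degree of $v$, $n_i(g)$ for the number of nodes of degree $i$, and $e(g)$ for the number of edges. The Erd\H{o}s--R\'enyi law with edge probability $q$ is $\ER(q)$. Entropy and relative entropy are $\Ent$ and $\KL$, and their Bernoulli versions are $h$ and $\kl$. For finite measures, and in particular for non-negative numbers, we put $D(\alpha\|\beta)=\int\log(d\alpha/d\beta)\,d\alpha-|\alpha|+|\beta|$, where $|\cdot|$ is total mass.

We compare laws on $\mathcal G_n$ by the transportation distance
\[
W(Q,Q')=\min\E|H\triangle H'|,
\]
where the minimum is over couplings of $H\sim Q$ and $H'\sim Q'$, and $\triangle$ is the symmetric difference of edge sets; see \cite{win26} for its use with dense ERGMs. It is a jointly convex metric, and it controls simultaneously all statistics that change by at most one when an edge is flipped.

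The data come from the following model. Let $\mu$ be a probability measure with compact support $X\subset(0,\infty)$. Let $\kappa$ be a continuous, symmetric, positive function on $X^2$ with
\begin{equation}\label{eq:kernel}
\int\kappa(x,y)\,\mu(dy)=x,\qquad x\in X.
\end{equation}
We assume $\log n=o(\lambda)$ and $\lambda\log n=o(n)$, and put $p=\lambda/n$ and $N=n\lambda/2$. For a vector $x$, let $P_x$ be the law with independent edges of probabilities $p\kappa(x_u,x_v)$. The observed network $G$ is drawn from $P_x$ with $x_1,\dots,x_n$ iid from $\mu$, and its unconditional law is $P^*$.

Condition \eqref{eq:kernel} says that the latent variable of a node is its normalized expected degree. This covers positive block models with distinct expected degrees, and positive continuous graphons with a strictly monotone degree function, a standard identifiability condition \cite{bic09,cha14}. Let $\kappa_-$ and $\kappa_+$ be the extreme values of $\kappa$, and let $I=[\kappa_-/2,2\kappa_+]$. We extend $\kappa$ to $I^2$, keeping it continuous, symmetric and within the same bounds.

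The number of edges of $G$ is of order $N$. An estimator $Q=Q(G)$ of $P^*$ is \emph{consistent} if $W(Q,P^*)/N\to0$ in probability. We use \emph{inconsistent} in the strong sense that $N/W(Q,P^*)$ is bounded in probability. The order $d$ is fixed, and implied constants may depend on $d$, $\kappa$ and $\mu$.

\paragraph{The $d$K models.}
A \emph{configuration} is an isomorphism class of connected graphs with integer labels on their nodes. The vector $n^{(d)}(g)$ counts the induced copies in $g$ of each configuration with at most $d$ nodes, every node being labelled by its degree in $g$. The $d$K model is the exponential family with sufficient statistic $n^{(d)}$.

With one observation the likelihood need not have a maximum at a finite parameter. It does have a unique maximizer $\hat P_d$ in the closure of the family, the \emph{extended MLE}. This is the law of largest entropy among those $Q$ that satisfy
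\begin{equation}\label{eq:match}
\E_{H\sim Q}\,n^{(d)}(H)=n^{(d)}(G);
\end{equation}
see \cite{bar78,csi04,rin09}. By uniqueness, $\hat P_d$ is exchangeable, that is, invariant under relabelling of the nodes. Under \eqref{eq:match}, a configuration absent from $G$ is almost surely absent from $H$.

Let $\mathcal F_d(g)=\{g':n^{(d)}(g')=n^{(d)}(g)\}$. The uniform law $U_d$ on $\mathcal F_d(G)$ is the \emph{$d$K-random graph} of \cite{mah06}. Put $R=\ER(p)$. Since \eqref{eq:match} fixes the expected number of edges, $\hat P_d$ also minimizes $\KL(Q\|R)$ subject to \eqref{eq:match}. In particular,
\begin{equation}\label{eq:min}
\KL(\hat P_d\|R)\le\KL(U_d\|R)=-\log R(\mathcal F_d(G)).
\end{equation}

\paragraph{Structure of the paper.}
Section 2 treats the $1$K model. Section 3 develops a criterion for consistency and applies it to the $2$K model. Section 4 treats all higher orders.

\section{The $1$K model}

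\paragraph{Two elementary tools.}
The first lemma is a version of Marton's transportation inequality \cite{mar86}. The second is a familiar balancing argument.

\begin{lemma}\label{lem:transport}
If $P$ has independent edges and $s$ edges in expectation, then $W(Q,P)\le\KL(Q\|P)+2\sqrt{s\,\KL(Q\|P)}$ for every $Q$.
\end{lemma}
\begin{proof}
From $(\sqrt a-\sqrt b)^2\le\kl(a\|b)$ we obtain
\begin{equation}\label{eq:ab}
|a-b|\le\kl(a\|b)+2\sqrt{b\,\kl(a\|b)}.
\end{equation}
Reveal the pairs of nodes one at a time, and couple optimally the conditional edge probability $a_e$ under $Q$ with the edge probability $b_e$ under $P$. The cost is $\sum_e\E|a_e-b_e|$, and $\sum_e\E\,\kl(a_e\|b_e)=\KL(Q\|P)$. Now apply \eqref{eq:ab} and Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:balance}
Fix a partition of $[n]$, and feasible numbers of edges inside each class and between each two classes. Among the graphs with these numbers, a fraction at least $n^{-n}$ have the property that degrees in the same class differ by at most one.
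\end{lemma}
\begin{proof}
There are at most $n^n$ degree sequences. Among the most frequent ones, choose one that minimizes $\sum_vk_v^2$. Suppose that $k_u\ge k_v+2$ for $u,v$ in one class. Put two graphs in the same group if they differ only in how the nodes of $[n]\setminus\{u,v\}$ adjacent to exactly one of $u,v$ are shared between $u$ and $v$. A group that realizes our sequence does so $\binom sr$ times, where $r-(s-r)=k_u-k_v\ge2$. It realizes the sequence with $k_u-1$ and $k_v+1$ exactly $\binom s{r-1}\ge\binom sr$ times. This contradicts our choice.
\end{proof}

\paragraph{Calculating the entropy.}
For $g\in\mathcal G_n$, let $q_v=k_v/(n-1)$, let $\bar q$ be the average of the $q_v$, and define
\[
A(g)=\frac{n-1}2\sum_vh(q_v),\qquad
\sigma(g)=\binom n2h(\bar q)-A(g)=\frac{n-1}2\sum_v\kl(q_v\|\bar q).
\]
The function $A$ is linear in $n^{(1)}$, while $\sigma$ measures the irregularity of $g$. The next bound is in the spirit of Barvinok's estimates for $0$--$1$ matrices \cite{bar10}.

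\begin{prop}\label{prop:upper}
At most $e^{A(g)-\sigma(g)}$ graphs have the same degree sequence as $g$.
\end{prop}
\begin{proof}
Let $p_{uv}$ be the fraction of these graphs that contain $uv$, so that $\sum_{u\ne v}p_{uv}=(n-1)q_v$. By subadditivity of entropy, the logarithm of their number is at most
\[
\sum_{u<v}h(p_{uv})=A(g)-\frac12\sum_u\sum_{v\ne u}\kl(p_{uv}\|q_v).
\]
By convexity the inner sum is at least $(n-1)\kl(q_u\|\bar q_{-u})$, where $\bar q_{-u}$ is the average of $q_v$ over $v\neq u$. This is at least $(n-1)\kl(q_u\|\bar q)$, because $\bar q$ lies between $q_u$ and $\bar q_{-u}$.
\end{proof}

For the opposite bound we use the extreme points of the model polytope identified in \cite{sad14}.

\begin{prop}\label{prop:lower}
For every $G\in\mathcal G_n$ with $n\ge3$, we have $\Ent(\hat P_1)\ge A(G)-O(n\log n)$.
\end{prop}
\begin{proof}
Recall that $\log\binom sr\ge s\,h(r/s)-\log(s+1)$. If $kn$ is even, Lemma \ref{lem:balance} with one class shows that the uniform law on $k$-regular graphs has entropy at least $A-O(n\log n)$, where $A$ is evaluated on these graphs. For even $n$, mix these laws with weights $n_k(G)/n$.

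For odd $n$, the graph $G$ has a node of some even degree $l$. For odd $k$, consider the graphs in which node $n$ has degree $l$ and all others have degree $k$. To count them, apply Lemma \ref{lem:balance} to $n-1$ nodes and $((n-1)k-l)/2$ edges, and then join node $n$ to the $l$ nodes of degree $k-1$. The edge density is $k/(n-1)+O(1/n)$, so the uniform law again has entropy at least $A-O(n\log n)$. Give it weight $n_k(G)/(n-1)$, and let $s\le1$ be the sum of these weights. For even $k$, give the $k$-regular law weight $(n_k(G)-s\mathbf 1_{k=l})/n$.

In both cases the mixture satisfies \eqref{eq:match}. Concavity of entropy and linearity of $A$ give the result.
\end{proof}

\paragraph{Relation with the Erd\H{o}s--R\'enyi model.}
It is shown in \cite{sad14} that $1$K models with parameters of size $o(n)$ are asymptotically singular to $\ER(q)$ for fixed $q\ne1/2$. The member of the family that the data select behaves quite differently.

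\begin{theorem}\label{thm:1}
There is an absolute constant $C$ such that, for every $n\ge3$ and every $G\in\mathcal G_n$ with average degree $\bar k$,
\[
W\Big(\hat P_1,\ \sum_k\frac{n_k(G)}n\,\ER\Big(\frac k{n-1}\Big)\Big)\le Cn\Big(\log n+\sqrt{\bar k\log n}\Big).
\]
\end{theorem}
\begin{proof}
Let $H\sim\hat P_1$. Conditioning on its degree sequence, Proposition \ref{prop:upper} gives $\Ent(H)\le n\log n+A(G)-\E\sigma(H)$. Hence $\E\sigma(H)=O(n\log n)$ by Proposition \ref{prop:lower}. Conditioning instead on $e(H)$, we obtain
\[
\E\,\KL\big(\hat P_1(\cdot\mid e(H))\,\|\,\ER(\bar q(H))\big)=A(G)+\E\sigma(H)-\Ent(H)+\Ent(e(H))=O(n\log n).
\]
Since $\E e(H)=e(G)$, Lemma \ref{lem:transport} and Cauchy--Schwarz show that $\hat P_1$ is within the stated distance of the mixture of the laws $\ER(\bar q(H))$.

Now replace $\bar q(H)$ by $q_v(H)$ for a uniform node $v$. By \eqref{eq:ab}, the cost is
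\[
\binom n2\E|q_v-\bar q|\le\E\sigma(H)+2\sqrt{e(G)\,\E\sigma(H)}.
\]
By \eqref{eq:match}, $k_v(H)=k$ with probability $n_k(G)/n$.
\end{proof}

Thus the fit reproduces the observed variation of degrees as variation between networks, each of which is nearly regular.

\begin{coro}\label{cor:1}
If $\mu$ is not a point mass, then $\hat P_1$ is inconsistent.
\end{coro}
\begin{proof}
The statistic $\min_t\sum_v|k_v-t|$ changes by at most two when an edge is flipped. Its mean is at most $n\sqrt{\bar k}$ under the mixture in Theorem \ref{thm:1}. Under $P^*$ its mean is $\Omega(N)$, since $\E|k_v-\lambda x_v|=O(\sqrt\lambda)$.
\end{proof}

\section{The $2$K model}

\paragraph{The rate function.}
A finite symmetric measure $m'$ on $I^2$ is \emph{admissible} if $\mu'(dx)=x^{-1}m'(dx\times I)$ is a probability measure. Admissible measures form a weakly compact convex set. By \eqref{eq:kernel}, it contains $m=\kappa\,\mu\otimes\mu$. Define
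\begin{align*}
J(m')&=D(m'\|\mu'\otimes\mu'),&
L(m')&=\int\log\kappa\,dm'-\iint\kappa\,d\mu'd\mu'+1,\\
\Xi(\mu')&=\iint\kappa\,d(\mu'-\mu)\,d(\mu'-\mu),&
\Phi(m')&=D(m'\|\kappa\,\mu'\otimes\mu')-\Xi(\mu').
\end{align*}
Then $J$ is lower semicontinuous, $J(m)=L(m)$, $\Phi(m)=0$, and
\begin{equation}\label{eq:JL}
J(m')=D(m'\|\kappa\,\mu'\otimes\mu')+L(m').
\end{equation}
The quadratic terms in $L+\Xi$ cancel, so $J-\Phi=L+\Xi$ is affine and continuous.

Let $\GI$ be the set of graphs with all degrees in $\lambda I$. For $g\in\GI$, put $y_v=k_v/\lambda$, and let $M_{ij}$ be the number of ordered pairs of adjacent nodes with degrees $i$ and $j$. The measure $m_g=(2N)^{-1}\sum_{i,j}M_{ij}\delta_{(i/\lambda,j/\lambda)}$ is admissible, and the associated probability measure $\mu_g$ is the empirical distribution of the $y_v$. Both are linear in $n^{(2)}(g)$. Notice that
\begin{equation}\label{eq:values}
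n^{(d)}\text{ takes at most }\exp\{O(\lambda^d\log n)\}\text{ values on }\GI.
\end{equation}
If $g\in\GI$, $z\in I^n$ and $\max_v|z_v-y_v|=o(1)$, then
\begin{equation}\label{eq:lr}
\log\frac{P_z(g)}{R(g)}=\sum_{uv\in g}\log\kappa(z_u,z_v)-p\sum_{u<v}(\kappa(z_u,z_v)-1)+O(\lambda^2)=N(L(m_g)+o(1)).
\end{equation}

\paragraph{Counting graphs with a given bi-degree distribution.}
The existence statement in the next lemma is known \cite{pat76,sta12}.

\begin{lemma}\label{lem:count}
Let $n_i$, $i\in\lambda I\cap\mathbb Z$, be non-negative integers with sum $n$. Let $M$ be a symmetric non-negative integer array with even diagonal and row sums $in_i$, such that $M_{ij}\le n_i(n_j-\mathbf 1_{i=j})$. Then $M=M(g)$ for some $g\in\GI$, and uniformly in these data,
\[
-o(N)\le-\log R(\mathcal F_2(g))-NJ(m_g)\le o(N)+O\Big(\sum_{i,j:\,n_in_j>0}\frac{M_{ij}^2}{n_in_j}\Big).
\]
\end{lemma}
\begin{proof}
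Partition the nodes into classes of sizes $n_i$. For $i\le j$, let $s_{ij}$ be the number of pairs of nodes in the block $(i,j)$, and $e_{ij}$ its prescribed number of edges. There are at most $n^n$ partitions. Also, the prescribed average degree of class $i$ is the integer $i$, so Lemma \ref{lem:balance} produces graphs with the required degrees. It follows that $g$ exists, and that $R(\mathcal F_2(g))$ is within a factor $n^n$ of $\prod_{i\le j}\mathbb P(\mathrm{Bin}(s_{ij},p)=e_{ij})$.

Each of the $O(\lambda^2)$ factors has negative logarithm $s\,\kl(e/s\|p)+O(\log n)$, and
\[
0\le s\,\kl(e/s\|p)-D(e\|sp)=sD(1-e/s\,\|\,1-p)\le\frac{e^2/s+sp^2}{1-p}.
\]
Finally, $\sum_{i\le j}D(e_{ij}\|s_{ij}p)=NJ(m_g)+O(n)$, where the error comes from the diagonal blocks.
\end{proof}

\paragraph{The observed network.}
For $f\in C(I)$ and $g\in\GI$, define
\[
\mathcal Kf(x)=\int\kappa(x,z)f(z)\,\mu(dz),\qquad
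V_f(g)=\frac1n\sum_v\Big(\frac1\lambda\sum_{u\sim v}f(y_u)-\mathcal Kf(y_v)\Big)^2.
\]

\begin{lemma}\label{lem:typical}
The following hold for the observed network, with limits taken in probability.
\begin{enumerate}
\item[(a)] $\max_v|y_v(G)-x_v|\to0$, $m_G\to m$, and $V_f(G)\to0$ for every $f\in C(I)$.
\item[(b)] If $\lambda^{d-1}\log n=o(n)$, then $\KL(U_d\|R)\le N(J(m)+o(1))$.
\item[(c)] With probability tending to one, every node has $O(p(n_{i-1}+n_i)+\log n)$ neighbours of degree $i$, for every $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Given $x_v$, the sum $\sum_{u\sim v}f(x_u)$ has $n-1$ bounded iid terms of mean $p\mathcal Kf(x_v)$ and variance $O(p)$. Bernstein's inequality and $\log n=o(\lambda)$ give
\[
\max_v\Big|\frac1\lambda\sum_{u\sim v}f(x_u)-\mathcal Kf(x_v)\Big|\to0.
\]
The case $f=1$ is the first claim, and uniform continuity gives the third. Multiplying by a continuous function of $x_v$ and averaging over $v$ gives the second.

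(b) Fix $\epsilon>0$. By (a) and \eqref{eq:lr}, with probability tending to one $G\in\GI$ and $P_x(G)\le R(G)e^{N(J(m)+\epsilon)}$. By \eqref{eq:values}, the probability that this happens and $R(\mathcal F_d(G))\le e^{-N(J(m)+2\epsilon)}$ is at most $\exp\{O(\lambda^d\log n)-\epsilon N\}\to0$.

(c) The neighbours of $v$ of degree $i$ belong to the set $S$ of nodes of degree $i-1$ in $G-v$, and $|S|\le n_{i-1}+n_i$. Given $x$ and $G-v$, their number is dominated by $\mathrm{Bin}(|S|,p\kappa_+)$. Apply Chernoff's bound and a union bound over $v$ and $i$.
\end{proof}

Every subsequence has a further subsequence along which Lemma \ref{lem:typical} holds almost surely; here it suffices to use a countable dense set of $f$. Therefore, \emph{until the end of the proof of Theorem \ref{thm:3}, we treat $G$ as a deterministic sequence with properties (a)--(c)}. For each such sequence we prove either $W=o(N)$ or $\liminf W/N>0$.

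\paragraph{A criterion for consistency.}
The next proposition reduces consistency to concentration of the degree distribution.

\begin{prop}\label{prop:key}
Let $Q$ be exchangeable and satisfy \eqref{eq:match} with $d=2$, and let $H\sim Q$.
\begin{enumerate}
\item[(a)] If $\KL(Q\|R)\le N(J(m)+o(1))$ and $\mu_H\to\mu$ in probability, then $W(Q,P^*)=o(N)$.
\item[(b)] If $\limsup\KL(Q\|R)/N<J(m)$, then $\liminf W(Q,P^*)/N>0$.
\end{enumerate}
\end{prop}
\begin{proof}
Only degrees of $G$ occur in $H$, so $H\in\GI$. Let $Q_y$ be the law of $H$ given $y=y(H)$. By the chain rule and \eqref{eq:lr},
\[
\KL(Q\|R)=\E\,\KL(Q_y\|P_y)+N\,\E L(m_H)-\Ent(y)+o(N).
\]
Here $\Ent(y)\le n\log n=o(N)$. Since $L+\Xi$ is affine and $\E m_H=m_G\to m$, we obtain
\begin{equation}\label{eq:key}
\KL(Q\|R)=\E\,\KL(Q_y\|P_y)+N\big(J(m)-\E\,\Xi(\mu_H)+o(1)\big).
\end{equation}

(a) By \eqref{eq:key}, $\E\,\KL(Q_y\|P_y)=o(N)$. Lemma \ref{lem:transport} puts $Q$ within distance $o(N)$ of the mixture of the laws $P_y$. Let $x'$ be a new iid sample from $\mu$. As $y$ is exchangeable, we can generate it by drawing its multiset of values independently of $x'$ and arranging them in the same order as $x'$, with ties broken at random. Both empirical distributions tend to $\mu$, so $n^{-1}\E\sum_v|x'_v-y_v|\to0$. By uniform continuity,
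\[
\E W(P_y,P_{x'})\le p\,\E\sum_{u<v}|\kappa(y_u,y_v)-\kappa(x'_u,x'_v)|=o(N).
\]

(b) Suppose that $W(Q,P^*)=o(N)$ along a subsequence. Since $\sum_v|k_v(H)-k_v(H')|\le2|H\triangle H'|$, we then have $\mu_H\to\mu$ in probability. Now \eqref{eq:key} gives $\KL(Q\|R)\ge N(J(m)-o(1))$, a contradiction.
\end{proof}

Under $U_d$ we have $\mu_H=\mu_G$, so Lemma \ref{lem:typical}(b) gives the following.

\begin{coro}\label{cor:micro}
If $d\ge2$ and $\lambda^{d-1}\log n=o(n)$, then $U_d$ is consistent.
\end{coro}

\paragraph{Degeneracy.}
To prove that $\hat P_2$ is degenerate we need a mixture of larger entropy that matches every bi-degree count exactly. An approximate match is not enough, because the fitted parameters can be infinite. The following lemma supplies the components of the mixture.

\begin{lemma}\label{lem:perturb}
Let $w\in C(I^2)$ be symmetric with $\int x^{-1}w(x,y)\,dm=0$, and put $m_t=(1+tw)m$. There is a real array $\Delta$, depending on $G$ and $w$, with the following property. For each fixed $t$ with $1+tw>0$ and all large $n$, some law $Q_t$ on $\GI$ satisfies
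\[
\E_{Q_t}M=M(G)+t\Delta,\qquad\KL(Q_t\|R)\le N(J(m_t)+o(1)).
\]
\end{lemma}
\begin{proof}
Write $n_i$ and $M_{ij}$ for the counts of $G$. Put $F_{ij}=pn_in_j\kappa(i/\lambda,j/\lambda)$ and $w_{ij}=w(i/\lambda,j/\lambda)$. All estimates below are uniform in the indices.

\emph{1) A regular core.} Lemmas \ref{lem:count} and \ref{lem:typical}(b) give $J(m_G)\le J(m)+o(1)$. Since $L(m_G)\to J(m)$, equation \eqref{eq:JL} yields
\begin{equation}\label{eq:MF}
\sum_{i,j}D(M_{ij}\|F_{ij})=o(N).
\end{equation}
Let $\eta\to0$ so slowly that this sum is $o(\eta^3N)$ and $\log n=o(\eta^2n/\lambda)$. Call $(i,j)$ \emph{bad} if $|M_{ij}-F_{ij}|>\eta F_{ij}$. A bad pair contributes $\Omega(\eta^2F_{ij})$ to \eqref{eq:MF}, so $\sum_{\rm bad}n_in_j=o(\eta n^2)$. Let $\mathcal C$ be the set of degrees $i$ with
\[
n_i\ge\eta n/\lambda,\qquad n_i\ge\eta n_{i-1},\qquad\sum_{j:\,(i,j)\text{ bad}}n_j\le\eta n.
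\]
Each condition excludes $o(n)$ nodes. Let $\Gamma$ be the set of pairs in $\mathcal C^2$ that are not bad. On $\Gamma$ we have $F_{ij}\to\infty$. For $i\in\mathcal C$,
\begin{equation}\label{eq:core}
\sum_{j:\,(i,j)\notin\Gamma}n_j=o(n),\qquad M_{ij}=o(n_in_j)\ \text{ for all }j,
\end{equation}
where the second estimate follows from Lemma \ref{lem:typical}(c).

\emph{2) Correcting row sums.} Let $E^{ij}$ be the matrix unit at $(i,j)$ plus its transpose. The array $E^{ij}+E^{ik}-E^{jk}$ has row sum $2$ at $i$ and $0$ elsewhere, even when indices coincide. For $i\in\mathcal C$, let $T_i$ be the set of $(j,k)$ with $(i,j),(i,k),(j,k)\in\Gamma$. By \eqref{eq:core}, $Z_i=\sum_{T_i}n_jn_k=(1-o(1))n^2$. For $r\in\mathbb R^{\mathcal C}$, put
\[
\Lambda r=\sum_{i\in\mathcal C}\frac{r_i}{2Z_i}\sum_{(j,k)\in T_i}n_jn_k\,(E^{ij}+E^{ik}-E^{jk}).
\]
This array is symmetric, supported on $\Gamma$, linear in $r$, and has row sums $r$. If $r_i=o(\lambda n_i)$ for all $i$, then $(\Lambda r)_{jk}=o(F_{jk})$.

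\emph{3) The array $\Delta$.} Let $\theta(x)=x^{-1}\int w(x,y)\kappa(x,y)\,\mu(dy)$. Then $\int\theta\,d\mu=0$, and the probability measure associated with $m_t$ is $(1+t\theta)\mu$. By \eqref{eq:kernel}, $1+t\theta$ is bounded away from zero near $X$. For $i\in\mathcal C$ put $a_i=n_i(\theta(i/\lambda)-c_n)$, where $c_n=o(1)$ is chosen so that $\sum_ia_i=0$.

By \eqref{eq:core} and $\mu_G\to\mu$, the array $(w_{ij}M_{ij}\mathbf 1_\Gamma)$ has row sums $ia_i+o(\lambda n_i)$ for $i\in\mathcal C$. Correcting it with $\Lambda$ gives a symmetric array $\Delta$, supported on $\Gamma$, with row sums exactly $ia_i$ and with $\Delta_{ij}=(w_{ij}+o(1))F_{ij}$ on $\Gamma$.

\emph{4) Rounding without bias.} Round the coordinates of $ta/2$ up or down at random, preserving their means and their sum. Doubling gives even integers $a'_i$ with $|a'_i-ta_i|\le2$, $\sum_ia'_i=0$ and $\E a'=ta$. Put
\[
\Delta'=t\Delta+\Lambda\big((i(a'_i-ta_i))_{i\in\mathcal C}\big).
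\]
The matrix $\Delta'/2$ has integer row and column sums $ia'_i/2$. By total unimodularity of the transportation constraints, it is the mean of a random integer matrix $B$ with the same row and column sums, obtained by rounding each entry up or down.

Let $M'=M+B+B^\top$ and $n'_i=n_i+a'_i$, with $a'_i=0$ outside $\mathcal C$. Then $\E M'=M+t\Delta$, the diagonal of $M'$ is even, and its row sums are $in'_i$. Moreover, $M'=M$ outside $\Gamma$, and
\begin{equation}\label{eq:new}
n'_i=(1+t\theta(i/\lambda)+o(1))n_i\ \text{ on }\mathcal C,\qquad M'_{ij}=(1+tw_{ij}+o(1))F_{ij}\ \text{ on }\Gamma.
\end{equation}
By \eqref{eq:core} and \eqref{eq:new}, $0\le M'_{ij}=o(n'_in'_j)$ whenever $i$ or $j$ belongs to $\mathcal C$. For all other pairs nothing has changed. Hence $(n',M')$ satisfies the hypotheses of Lemma \ref{lem:count}. Let $Q_t$ be obtained by drawing $M'$ and then a uniform graph that realizes it.

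\emph{5) The relative entropy.} By \eqref{eq:new} and $\mu_G\to\mu$, the pairs in $\Gamma$ contribute $2N(J(m_t)+o(1))$ to $\sum_{i,j}D(M'_{ij}\|pn'_in'_j)$. Any other pair contributes at most $D(M_{ij}\|F_{ij})+O(M_{ij}+F_{ij})$. These terms add up to $o(N)$, by \eqref{eq:MF}, the bound $\sum_{\Gamma^c}F_{ij}=o(N)$, and the inequality $M_{ij}\le D(M_{ij}\|F_{ij})+2F_{ij}$. The last error term in Lemma \ref{lem:count} is $O(pN+\sum_{\Gamma^c}M_{ij})=o(N)$. That lemma and the convexity of $\KL$ finish the proof.
\end{proof}

We can now state the criterion. It is a supporting hyperplane condition of the kind introduced in \cite{ell00}.

\begin{theorem}\label{thm:2}
Let $m'$ range over the admissible measures supported on $X^2$.
\begin{enumerate}
\item[(a)] If $\Phi(m')>0$ for all $m'\ne m$, then $\hat P_2$ is consistent.
\item[(b)] If $\Phi(m')<0$ for some $m'$, then $\hat P_2$ is inconsistent.
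\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $H\sim\hat P_2$. Data processing, \eqref{eq:values} and Lemma \ref{lem:count} give
\[
\KL(\hat P_2\|R)\ge-\E\log R(\mathcal F_2(H))-\Ent(n^{(2)}(H))\ge N(\E J(m_H)-o(1)).
\]
By \eqref{eq:min} and Lemma \ref{lem:typical}(b), the left side is at most $N(J(m)+o(1))$. Thus any subsequential limit in distribution $m^*$ of $m_H$ satisfies $\E J(m^*)\le J(m)$ and $\E m^*=m$. In particular $m^*$ is supported on $X^2$. Since $J-\Phi$ is affine, $\E\Phi(m^*)\le0$, and so $m^*=m$ almost surely. Proposition \ref{prop:key}(a) applies.

(b) We first smooth $m'$. Apply to each coordinate the Markov kernel that moves $x$ to $z$ with probability proportional to $e^{-|x-z|/\delta}\mu(dz)$, and rescale the result to be admissible. As $\delta\to0$ these measures tend weakly to $m'$, and the scaling factor tends to one. If $\pi'$ is the marginal of $m'$, then
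\[
J(m')=\int\log\frac{dm'}{d(\pi'\otimes\pi')}\,dm'+2\int\log x\,d\pi'-|m'|+1.
\]
The first term does not increase under the Markov kernel. The other terms are continuous, as is $J-\Phi$. Hence $\Phi$ is still negative for small $\delta$, and we may assume that $m'=m_1$ for a function $w$ as in Lemma \ref{lem:perturb} with $1+w>0$.

The definition of $\Phi$ gives $\Phi(m_{-\epsilon})=O(\epsilon^2)$. Fix a small $\epsilon>0$ with $\epsilon\Phi(m_1)+\Phi(m_{-\epsilon})<0$. The law $(\epsilon Q_1+Q_{-\epsilon})/(1+\epsilon)$ satisfies \eqref{eq:match} with $d=2$. Therefore
\[
\limsup\frac{\KL(\hat P_2\|R)}N\le\frac{\epsilon J(m_1)+J(m_{-\epsilon})}{1+\epsilon}=J(m)+\frac{\epsilon\Phi(m_1)+\Phi(m_{-\epsilon})}{1+\epsilon}<J(m),
\]
and Proposition \ref{prop:key}(b) applies.
\end{proof}

\begin{example}\label{ex:psd}
Let $\bar x$ be the mean of $\mu$. For $x\in X$, the measure $x\delta_{(x,x)}$ is admissible and
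\[
\Phi(x\delta_{(x,x)})=x\log\frac{x}{\kappa(x,x)}+x-\bar x.
\]
So $\hat P_2$ is inconsistent if $\kappa(x,x)>xe^{1-\bar x/x}$ for some $x\in X$. If $\kappa$ is positive semidefinite, Cauchy--Schwarz and \eqref{eq:kernel} give $\kappa(x,x)\ge x^2/\bar x$, and the display is at most $-D(x\|\bar x)$. Hence $\hat P_2$ is inconsistent for every non-constant positive semidefinite kernel, including the Chung--Lu kernel $xy/\bar x$.
\end{example}

\begin{example}
If $\Xi(\mu')<0$ for all probability measures $\mu'\ne\mu$ on $X$, then Theorem \ref{thm:2}(a) applies. For two blocks with distinct expected degrees, this is the disassortativity condition $\kappa_{11}+\kappa_{22}<2\kappa_{12}$.
\end{example}

\section{The $d$K model for $d\ge3$}

\paragraph{Consistency.}
It is known that a quadratic penalty can restore the equivalence of ensembles \cite{cos05}. The squared deviation of the degree distribution is not a count of connected configurations. However, the $3$K statistics contain the local squares $V_f$, and we show that these force the global degree distribution to concentrate.

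\begin{theorem}\label{thm:3}
If $d\ge3$ and $\lambda^{d-1}\log n=o(n)$, then $\hat P_d$ is consistent.
\end{theorem}
\begin{proof}
Let $H\sim\hat P_d$. By \eqref{eq:min}, Lemma \ref{lem:typical}(b) and Proposition \ref{prop:key}(a), it suffices to show that $\mu_H\to\mu$ in probability.

Expanding the square writes $V_f$ as a sum over nodes, edges and paths of length two, with terms that depend only on the degrees. Each such path spans an induced $2$-star or a triangle. Thus $V_f$ is linear in $n^{(3)}$, and $\E V_f(H)=V_f(G)\to0$. On the other hand, every graph satisfies
\[
\frac1n\sum_v\frac1\lambda\sum_{u\sim v}f(y_u)=\frac1n\sum_uy_uf(y_u).
\]
By Cauchy--Schwarz, it follows that
\[
\Big(\int\big(yf(y)-\mathcal Kf(y)\big)\,\mu_H(dy)\Big)^2\le V_f(H).
\]

Let $\nu$ be a subsequential limit in distribution of $\mu_H$. Almost surely, $\int yf\,d\nu=\int\mathcal Kf\,d\nu$ for a countable dense set of $f$. This means that $\nu=\rho\mu$, where $\rho(y)=y^{-1}\int\kappa(y,z)\,\nu(dz)$ is continuous. Hence
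\[
\rho(y)=\int\rho(z)\,\frac{\kappa(y,z)}y\,\mu(dz),\qquad y\in X.
\]
By \eqref{eq:kernel}, the right side is an average of $\rho$ with respect to a probability measure with support $X$. Taking $y$ to maximize $\rho$ on $X$ shows that $\rho$ is constant there. So $\nu=\mu$.
\end{proof}

\paragraph{Overfitting.}
We now regard $G$ as random again. In this paragraph we assume that
\begin{equation}\label{eq:over}
d\ge3,\qquad\lambda^{d-1}=\Omega(n),\qquad\mu\text{ has a bounded Lebesgue density}.
\end{equation}
The number of $d$-cycles in $G$ and the number of their possible degree patterns are both of order $\lambda^d$. We show that a positive fraction of the patterns are absent from $G$, and that a new network needs $\Omega(N)$ changes to avoid them. Such changes also alter degrees, so the estimates must hold for all assignments of degrees at once.

Let $\phi_j(v)$ be the number of neighbours of $v$ of degree $j$, and put
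\[
s(g)=\frac4{\kappa_-^2n\lambda}\sum_{v,j}\phi_j(v)^2.
\]
This statistic is linear in $n^{(3)}$.

\begin{lemma}\label{lem:spread}
Every $g\in\GI$ satisfies $\sum_jn_j(g)^2\le s(g)\,n^2/\lambda$. Moreover, $\E s(G)=O(1)$.
\end{lemma}
\begin{proof}
We have $\sum_v\phi_j(v)=jn_j$, so $\sum_v\phi_j(v)^2\ge(jn_j)^2/n$. The first claim follows from $j\ge\kappa_-\lambda/2$.

The sum $\sum_{v,j}\phi_j(v)^2$ equals $2e(G)$ plus the number of ordered paths $u,v,u'$ with $k_u=k_{u'}$. Condition on $x_u,x_v,x_{u'}$ and on the presence of the path, which has probability $O(p^2)$. Then $k_u-k_{u'}$ is a sum of $n-3$ iid variables with values in $\{0,\pm1\}$. The probabilities $q_\pm$ of $\pm1$ satisfy $q_+-q_-=p(x_u-x_{u'})$ and $p\kappa_-\le q_++q_-\le2p\kappa_+$.

Except with probability $e^{-\Omega(\lambda)}$, the number $r$ of non-zero terms is at least $\kappa_-\lambda/2$. Put $\delta=(q_+-q_-)/(q_++q_-)$. Given $r$, the sum cannot vanish if $r$ is odd, and otherwise it vanishes with probability
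\[
\binom r{r/2}2^{-r}(1-\delta^2)^{r/2}\le r^{-1/2}\exp\{-r(x_u-x_{u'})^2/(8\kappa_+^2)\}.
\]
Integrating against the bounded density of $x_u$ gives $O(1/\lambda)$. The expected number of paths is therefore $O(n^3p^2/\lambda)=O(n\lambda)$.
\end{proof}

A \emph{tuple} will be an ordered list of $d$ distinct nodes. It is a \emph{cycle} of $g$ if cyclically consecutive nodes are adjacent. For a pair of nodes $e$, let $b_g(e)$ be the number of cycles that contain both of them, and let $\|b_g\|$ be the Euclidean norm of this vector.

\begin{lemma}\label{lem:moment}
Uniformly in $x$, we have $\E_{P_x}\|b_G\|^2=O(\lambda^{2d}/N)$.
\end{lemma}
\begin{proof}
Up to a bounded factor, $\|b_G\|^2$ counts pairs of cycles with $r\ge2$ common nodes. Pairs with the same edge set contribute $O(\lambda^d)$ in expectation, which is $O(\lambda^{2d}/N)$ by \eqref{eq:over}. For other pairs the common edges form a forest, so there are at most $r-1$ of them. These pairs contribute $O(n^{2d-r}p^{2d-r+1})=O(\lambda^{2d-1}/n)$.
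\end{proof}

Let $\mathcal D=\lambda I\cap\mathbb Z$. A \emph{colouring} is a map $c:[n]\to\mathcal D$, and the \emph{$c$-type} of a tuple is its list of colours.

\begin{lemma}\label{lem:holes}
For each $K$ there is $\beta>0$ such that the following holds with probability tending to one. Let $c$ be any colouring, and let $S$ be any set of at least $\lambda/K$ colours, each used at most $Kn/\lambda$ times. Then at least $\beta\lambda^d$ elements of $S^d$ are not the $c$-type of any cycle of $G$.
\end{lemma}
\begin{proof}
Fix $x$, $c$ and $S$, and let $Z(g)$ be the number of types in $S^d$ missing from $g$. At most $(Kn/\lambda)^d$ tuples have a given type. By Harris's inequality, the type is missing with probability at least $\gamma=\exp\{-2(K\kappa_+)^d\}$. Hence $\mathcal A=\{g:Z(g)\ge\gamma|S|^d/2\}$ has $P_x(\mathcal A)\ge\gamma/2$.

Talagrand's inequality \cite{tal95} states that $P_x(\mathcal A)\,P_x(\mathrm{dist}(G,\mathcal A)\ge t)\le e^{-t^2/4}$, where
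\[
\mathrm{dist}(G,\mathcal A)=\sup_{b\ge0,\ \|b\|=1}\ \min_{g\in\mathcal A}\ \sum_{e\in G\triangle g}b(e).
\]
Take $t^2=12n\log n$. There are at most $(2n)^n$ choices of $(c,S)$. So, with probability tending to one, for every choice there is $g\in\mathcal A$ with $\sum_{e\in G\triangle g}b_G(e)\le t\|b_G\|$.

A type that is missing from $g$ but present in $G$ belongs to a cycle of $G$ that uses an edge of $G\triangle g$. Thus $Z(G)\ge\gamma|S|^d/2-t\|b_G\|$. By Lemma \ref{lem:moment}, the last term is $O_P(\lambda^d\sqrt{\log n/\lambda})=o_P(\lambda^d)$, and it does not depend on $(c,S)$.
\end{proof}

\begin{theorem}\label{thm:4}
Under \eqref{eq:over}, every estimator $Q$ that satisfies \eqref{eq:match} is inconsistent. In particular, $\hat P_d$ and $U_d$ are inconsistent.
\end{theorem}
\begin{proof}
Fix $K$. With probability at least $1-O(1/K)-o(1)$, we have $G\in\GI$, $s(G)\le K$, and the conclusion of Lemma \ref{lem:holes} with $40K$ in place of $K$. Fix such a $G$. It suffices to prove that $W(Q,P^*)=\Omega(N)$, where constants may now depend on $K$.

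\emph{1) Samples from $Q$ use many degrees.} Call $i\in\mathcal D$ \emph{light} if $n_i(G)\le40Kn/\lambda$. By Lemma \ref{lem:spread}, at most $n/40$ nodes of $G$ have a degree that is not light. For a colouring $c$, let $S_c$ be the set of light colours that $c$ uses at least $n/(8\kappa_+\lambda)$ times. Call $c$ \emph{spread} if $|S_c|\ge\lambda/(40K)$.

Let $H\sim Q$, and let $c$ be its colouring by degrees. By \eqref{eq:match} and Markov's inequality, with probability at least $4/5$ we have $s(H)\le10K$ and at most $n/4$ nodes have a colour that is not light. Since $|\mathcal D|\le2\kappa_+\lambda$, the colours in $S_c$ then cover at least $n/2$ nodes. Cauchy--Schwarz and Lemma \ref{lem:spread} give $(n/2)^2\le|S_c|\cdot10Kn^2/\lambda$, so $c$ is spread.

\emph{2) Samples from $P^*$ have many forbidden cycles.} Call a tuple \emph{$c$-forbidden} if its $c$-type is not the list of degrees of any cycle of $G$. Let $c$ be spread. Apply Lemma \ref{lem:holes} to the colouring of $G$ by its own degrees and to the set $S_c$. It shows that at least $\beta\lambda^d(n/(8\kappa_+\lambda)-d)^d=\Omega(n^d)$ tuples are $c$-forbidden.

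Let $G'\sim P^*$, and let $Y_c$ be the number of its $c$-forbidden cycles. Condition on the latent variables of $G'$; then $\E Y_c=\Omega(\lambda^d)$. Janson's inequality \cite[Theorem 2.14]{jan00} gives
\[
\mathbb P(Y_c\le\E Y_c/2)\le\exp\{-(\E Y_c)^2/(8\bar\Delta)\},
\]
where $\bar\Delta$ is the expected number of ordered pairs of these cycles, equal or not, that share an edge. By Lemma \ref{lem:moment}, $\bar\Delta=O(\lambda^{2d}/N)$, so the bound is $e^{-\Omega(N)}$. There are at most $n^n=e^{o(N)}$ colourings. Also, the expected number of cycles with a chord is $O(p\lambda^d)=o(\lambda^d)$.

Consequently, with probability at least $4/5$, the graph $G'$ has $\Omega(\lambda^d)$ chordless $c$-forbidden cycles for every spread $c$, and $\|b_{G'}\|=O(\lambda^d/\sqrt N)$.

\emph{3) Conclusion.} Under any coupling of $H$ and $G'$, the events in 1) and 2) hold together with probability at least $3/5$. Let $c$ be the colouring by the degrees of $H$. A chordless $c$-forbidden cycle of $H$ would be a configuration absent from $G$, so almost surely there is none. Therefore each such cycle of $G'$ contains both nodes of some pair in $H\triangle G'$, and
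\[
\Omega(\lambda^d)\le\sum_{e\in H\triangle G'}b_{G'}(e)\le\|b_{G'}\|\,|H\triangle G'|^{1/2}.
\]
Thus $|H\triangle G'|=\Omega(N)$ with probability at least $3/5$.
\end{proof}

\paragraph{Discussion on the choice of the order.}
Corollaries \ref{cor:1} and \ref{cor:micro}, Example \ref{ex:psd}, and Theorems \ref{thm:2}--\ref{thm:4} combine as follows.

\begin{coro}\label{cor:main}
Let $\lambda=n^a$ with $0<a<1$, and let $\mu$ have a bounded density.
\begin{enumerate}
\item[(a)] For $d\ge3$, $\hat P_d$ is consistent if and only if $d<1+1/a$. The same holds for $U_d$ for all $d\ge2$.
\item[(b)] If $\kappa$ is positive semidefinite, or more generally satisfies the hypothesis of Theorem \ref{thm:2}(b), then among all $d\ge1$ the fit $\hat P_d$ is consistent if and only if
\[
3\le d<1+1/a.
\]
\end{enumerate}
\end{coro}

In case (b), the $3$K model is consistent whenever any order is, and no order is consistent once $a\ge1/2$. The two kinds of failure have different causes. At order two the statistics carry enough information, since $U_2$ is consistent, but maximum likelihood prefers a mixture of networks with different degree distributions. At high orders the failure comes from the zero counts studied in \cite{sad14,cza17}.

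Our results leave open the logarithmic window between Theorems \ref{thm:3} and \ref{thm:4}, and the borderline case of Theorem \ref{thm:2} in which $\Phi$ is non-negative and has several zeros. They do not cover bounded average degree or kernels that are not determined by expected degrees, and they do not address the computation of $\hat P_d$.

\end{document}
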